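# The Worst-Case File Delay of a Network Slice: An Exact Large-Network Formula and a Third-Moment Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—Under Share Constrained Proportionally Fair (SCPF) sharing, a network slice owns a share of a pool of base stations but no fixed part of any one of them. We ask how much the other slices can then delay its file transfers. The slice has Poisson arrivals, arbitrary finite-mean file sizes, no handoffs, and a load below its share at each station. The other slices may react arbitrarily to what they observe. We bound the slice's mean delay explicitly in terms of the ladder heights of a symmetric random walk. The bound holds for any number of stations. For shares up to $1/2$ it is the exact worst case in the large-network limit, for every size distribution and every such load profile. In that limit, with identical stations, the loss relative to static slicing stays bounded as the slice's utilization $\kappa$ tends to one if and only if sizes have a finite *third* moment. Maximized over all size distributions, the loss is a factor of about $1.04$ at $\kappa=0.5$ and $1.33$ at $\kappa=0.9$, and it grows like $\frac14\ln\frac1{1-\kappa}$. The main tool is a sharp inequality between file delay and bit transmission delay, valid for processor sharing at any non-anticipating speed. Finally, we give explicit user weights, computed from the slice's own traffic statistics, under which its mean delay never exceeds that of static slicing, for any share and any number of stations.

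## I. INTRODUCTION

A tenant that gives up a static partition of a wireless network for a dynamic share of it needs to know what it may lose. The other tenants may be its competitors. Their traffic is unknown to it, may be overloaded, and may respond to its own. A delay guarantee that it can pass on to its customers must therefore hold whatever they do.

Zheng, Caballero, de Veciana, Baek and Banchs [1] studied a particularly simple form of dynamic sharing, SCPF. Each slice divides its share equally among its active users, and each base station serves users in proportion to the resulting weights. A slice's share thus follows its traffic to its hot spots, but nothing is reserved for it anywhere. They quantified the multiplexing gains and showed how to dimension shares, under three simplifications. Sojourn times do not depend on rates. All slices follow a known stochastic model. Delay is represented by the reciprocal rate, or *bit transmission delay* (BTD).

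For file transfers, a user who is slowed down stays longer. This dilutes the weights of its slice's users at every other station and slows them down in turn. We determine how far other slices can exploit this feedback.

*Related work.* Protection relative to static slicing has been proved for the instantaneous utility of a slice, both when slices choose their users' weights [2] and for a multi-resource extension of SCPF [3]. The closest work, [3], also gives a stability condition on the aggregate elastic load and studies delays by simulation. Other schemes obtain guarantees through reservations [4] or a different scheduler [5]. We know of no earlier determination of a slice's worst-case file delay under share-based allocation.

For bandwidth sharing without slices, stability proofs by quadratic Lyapunov functions go back to [6], [7]. Paganini et al. [8] treated general sizes at the fluid level with a functional of the residual sizes, which was the starting point for ours. Wang et al. [9] obtained heavy-traffic bounds for a class of phase-type sizes. Processor sharing has been analyzed with Markov-modulated speeds [10] and with speeds depending on the queue length [11]. Here the speed is chosen by an adaptive opponent, and we seek the exact value at every load.

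We also borrow several ideas. Measuring time by attained service is standard for processor sharing [12]. Completing a square through a spectral factorization comes from linear-quadratic control [13]. Our lower bound makes real queues follow simulated ones, as in [14]. Our weights are suggested by size-aware value functions [15] and by the guarantee obtained from bidding in proportion to value [16].

*Contributions of this paper.* First, we prove a sharp inequality converting time-average BTD into mean file delay (Theorem 1). Second, we bound a slice's mean delay under SCPF, and show that for shares up to $1/2$ the bound is the exact worst case in the large-network limit (Theorem 2). Third, we maximize this value over size distributions (Theorem 3), and determine when it equals, or is comparable to, the delay under static slicing (Theorem 4). This gives a dimensioning rule that needs no information about other slices. Finally, we show that a slice which knows its own traffic statistics can remove the loss entirely by reweighting its users (Theorem 5).

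## II. SYSTEM MODEL

### A. Slices and Elastic Traffic

We follow one slice, with share $s\in(0,1)$ out of a total of $1$, and call the other slices its *co-tenants*. The slice has traffic on a finite set $\mathcal B$ of base stations. Co-tenants may also have users outside $\mathcal B$.

Flows of the slice arrive at station $b$ as a Poisson process of rate $\lambda_b>0$ and stay there until served. Each flow has a *size* $S>0$, the time it would take if it had the station to itself. It also has a *mark* $\xi$, representing whatever is visible about it on arrival, such as its channel quality. The extreme cases are *no marks* and *visible sizes*, $\xi=S$.

The pairs $(S,\xi)$ are i.i.d. at each station and independent of the arrival times, with $m_b=\mathbb E S<\infty$. Stations have independent traffic, and the slice starts empty. We write
$$\rho_b=\lambda_bm_b,\qquad \kappa_b=\rho_b/s,\qquad \kappa_{\max}=\max_b\kappa_b,\qquad \Lambda=\sum_b\lambda_b .$$
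Unless stated otherwise, $\kappa_{\max}<1$.

Let $n_b(t)$ be the number of the slice's flows at $b$, and let $n=\sum_bn_b$. Our metric is
$$N=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tn(t)\,dt .$$
In accordance with Little's law, we call $N/\Lambda$ the mean file delay.

### B. Resource Sharing

**Definition 1.** *Under Static Slicing (SS), the slice's flows at each station share a fraction $s$ of it equally.*

Each station is then an M/G/1 processor sharing queue, so
$$N^{SS}=\sum_b\frac{\kappa_b}{1-\kappa_b}.$$

**Definition 2.** *A co-tenant policy specifies the total weight $g_b(t)\ge0$ of the other slices at each $b\in\mathcal B$, subject to $\sum_bg_b(t)\le1-s$. It must be non-anticipating, i.e., a measurable function of the history $\mathcal F_t$. This history consists of the arrival times, marks and departure times of the slice's flows up to $t$, together with randomness independent of the slice's traffic.*

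This covers elastic, inelastic, overloaded and strategic co-tenants.

**Definition 3.** *Under SCPF [1], each of the slice's flows has weight $s/n$. A flow at station $b$ is therefore served at speed $1/D_b$, where*
$$D_b=n_b+\frac{n\,g_b}{s}.$$

The quantity $D_b$ is the instantaneous BTD, normalized by the peak rate. The constraints on the co-tenants amount to
$$D_b\ge n_b\quad\text{for all }b,\qquad s\sum_bD_b\le n. \tag{1}$$

Let $a_i(t)$ be the service attained by flow $i$, and let $x_i=S_i-a_i$ be its residual size. Replacing the sizes of the flows present at time $t$ by any other values above their attained services leaves the history unchanged. Hence:

**(P)** Given $\mathcal F_t$, the sizes of the flows present are independent, and $S_i$ has the law of $S$ given $\xi=\xi_i$ and $S>a_i(t)$.

## III. PERFORMANCE EVALUATION

### A. Analysis of File Delay

Fix a station and drop its index. Let $(A,X,\xi)$ be the equilibrium attained service, residual size and mark, defined by
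$$\mathbb E\,\phi(A,X,\xi)=\frac1m\,\mathbb E\int_0^S\phi(a,S-a,\xi)\,da$$
for nonnegative $\phi$. Both $A$ and $X$ have density $f(x)=\mathbb P(S>x)/m$ on $[0,\infty)$.

Let $W_0=0,W_1,\dots$ be the random walk with steps $\pm X_j$, where the $X_j$ are independent copies of $X$ and the signs are independent and fair. Let $\tau=\min\{j:W_j>0\}$. For $q\in(0,1)$ define
$$U_q(x)=\sum_{j\ge0}q^j\,\mathbb P(\tau>j,\ W_j\ge-x),\qquad x\ge0,$$
$$\psi_q(a,\xi)=\frac q2\,\mathbb E\big[U_q(S-a)\mid \xi,\ S>a\big],\qquad C(q)=\frac1q\,\mathbb E\,\psi_q(A,\xi)^2. \tag{2}$$
The function $C$ is increasing. It depends only on the law of $(S,\xi)$ and is unchanged by rescaling sizes.

Our first result applies to any scheduler that serves the flows at a station equally.

**Theorem 1.** *Suppose that all $n(t)$ flows at a station are served at speed $1/D(t)$, where $D\ge n$ is non-anticipating. For all $q\in(0,1)$ and $T>0$,*
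$$\frac1T\,\mathbb E\int_0^Tn\,dt\ \le\ \frac\rho q\cdot\frac1T\,\mathbb E\int_0^TD\,dt+C(q), \tag{3}$$
*and $C(q)\le\frac14\ln\frac1{1-q}$. If $\rho\le q/2$, the feedback $D=\rho^{-1}\sum_i\psi_q(a_i,\xi_i)$ satisfies $D\ge n$ and has finite long-run averages, which satisfy (3) with equality.*

The proofs of all theorems are in the appendix. Let $\bar u$ be $\rho$ times the time-average BTD. Taking $q=4\bar u/(1+4\bar u)$ shows that the mean number of flows is at most
$$\bar u+\tfrac14\big(1+\ln(1+4\bar u)\big).$$
The term $\bar u$ is what one would get if every file experienced the time-average BTD. Correlation between the speed and the flows can thus add only a logarithm.

We now return to SCPF, and write $C_b$ for the function (2) at station $b$. The *$L$-fold network* consists of $L$ independent copies of $\mathcal B$ and its traffic, all served by one slice of share $s$. Let $N_L^*$ be the supremum of $N$ over co-tenant policies in that network.

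**Theorem 2.** *Let*
$$\Psi=\min_{\kappa_{\max}<\gamma<1}\ \frac1{1-\gamma}\sum_{b\in\mathcal B}C_b\!\left(\frac{\kappa_b}\gamma\right). \tag{4}$$
*Under SCPF, $N_L^*\le L\Psi$ for every $L\ge1$ and every share. If $s\le1/2$, then*
$$\lim_{L\to\infty}\frac{N_L^*}{L}=\Psi .$$
*The lower bound needs only one co-tenant, which itself obeys SCPF and chooses how many users to keep active at each station.*

At most one slice in a network can violate the condition $s\le1/2$.

### B. Analysis of the Loss

The worst case over size distributions has an elementary form.

**Theorem 3.** *For fixed $(\kappa_b)$, the supremum of $\Psi$ over all laws of sizes and marks is*
$$\Psi^\circ=\min_{\kappa_{\max}<\gamma<1}\ \frac1{4(1-\gamma)}\sum_b\ln\frac{\gamma}{\gamma-\kappa_b}. \tag{5}$$
*It is approached, without marks, by Pareto sizes with tail index decreasing to $1$.*

Thus $N\le\Psi^\circ$ is an insensitive guarantee. For $s\le1/2$ and large networks it cannot be improved at any load profile.

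**Theorem 4.** *(i) Always $\Psi\ge N^{SS}$. Without marks, equality holds if and only if all $\kappa_b$ are equal and sizes are exponential at every station.*

*Suppose next that all stations have the same $\kappa$ and the same law of $(S,\xi)$, and let $R(\kappa)=\Psi/N^{SS}$. Whatever the marks:*

*(ii) $R(\kappa)\to C(1-)$ as $\kappa\uparrow1$, and this limit is finite if and only if $\mathbb ES^3<\infty$.*

*(iii) If $\mathbb P(S>x)=\Theta(x^{-\alpha})$ with $1<\alpha<3$, then $R(\kappa)=\Theta\big(\ln\frac1{1-\kappa}\big)$ as $\kappa\uparrow1$.*

Mean delay under SS depends on the size distribution only through its mean, so the threshold in (ii) is caused by sharing. The extremal co-tenant slows a station down when its flows are likely to stay long, so that new arrivals accumulate alongside them. The third moment appears because the steps of $W$ have variance $\mathbb ES^3/(3m)$.

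Imbalance is a second source of loss. Since $C(q)\ge q/4$, formula (4) gives $\Psi\ge\sum_b\kappa_b/(4(1-\kappa_{\max}))$. The busiest stations therefore set the scale of the worst-case mean delay, even if they carry a small part of the slice's traffic.

## IV. SHARE DIMENSIONING

Suppose that the slice requires a mean file delay of at most $d$. Define
$$s(d)=\inf_z\ \frac{z}{1-\frac1{\Lambda d}\sum_bC_b(\rho_b/z)},$$
where $z>\max_b\rho_b$ ranges over the values making the denominator positive. Substituting $z=\gamma s$ in Theorem 2 gives the following.

**Corollary 1.** *Any share $s>s(d)$ meets the requirement against all co-tenants. If $\max_b\rho_b<s<s(d)$ and $s\le1/2$, some co-tenant violates it in every sufficiently large $L$-fold network.*

The dimensioning problem of [1] couples the slices. This one does not: each slice computes its own $s(d)$, and the slices can all be admitted if these numbers sum to less than one. A slice that knows only its loads and arrival rates can replace $C_b(q)$ by $\frac14\ln\frac1{1-q}$.

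Information about the co-tenants yields a multiplexing gain. The next statement allows $\rho_b>s$.

**Corollary 2.** *Let $q_b\in(\rho_b,1)$ and $\gamma<1$. If $\sum_b\rho_bg_b(t)/(q_b-\rho_b)\le\gamma s$ at all times, then*
$$N\le\frac1{1-\gamma}\sum_b\frac{q_bC_b(q_b)}{q_b-\rho_b}.$$

*Proof.* Insert $D_b=n_b+ng_b/s$ in (3), solve for $\mathbb E\int n_b\,dt$, and sum over $b$. □

As in [1], what matters is an inner product between the slice's load and the others' weights. A slice can exceed its share at stations where those weights are small.

## V. WEIGHTS THAT REMOVE THE LOSS

Now let the slice choose its users' weights, as in [2]. It places a non-anticipating bid $w_b>0$ on each station where it has flows, with $\sum_bw_b=s$, and divides the bid equally among those flows. They share the fraction $w_b/(w_b+g_b)$ of the station.

No such rule can guarantee less than $N^{SS}$, because the response $g_b=(1-s)w_b/s$ reproduces SS. We show that $N^{SS}$ can be guaranteed.

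For station $b$, let $Q=X_1+\dots+X_G$, where $G$ is independent of the $X_j$ and $\mathbb P(G=j)=(1-\kappa_b)\kappa_b^j$ for $j\ge0$. This is the stationary workload under SS. With $Q'$ an independent copy, set
$$I_b(x)=\frac{\mathbb P(|Q-Q'|\le x)}{(1-\kappa_b)^2},\qquad \Omega_b=\sum_{i\text{ at }b}\mathbb E\big[I_b(S-a_i)\mid\xi=\xi_i,\ S>a_i\big].$$

**Theorem 5.** *Let the slice bid $w_b=s\tilde w_b$, where $\tilde w_b=\Omega_b/\sum_c\Omega_c$. For every share, every finite $\mathcal B$, all finite-mean size laws with $\kappa_{\max}<1$, and every co-tenant policy,*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tn\,\Gamma\,dt\le N^{SS},\qquad\text{where }\ \Gamma=\sum_{b:\,n_b>0}\frac{\tilde w_b^2}{w_b+g_b}.$$
*Moreover $\Gamma\ge1$ whenever $n>0$, so $N\le N^{SS}$.*

The factor $\Gamma$ measures the multiplexing gain. It equals $1$ when the co-tenants mirror the slice's bids and $1/s$ when their bids are orthogonal to them.

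## VI. NUMERICAL ILLUSTRATION

For equal loads, Theorem 3 gives the largest loss over all size distributions as
$$R^\circ(\kappa)=\frac{1-\kappa}{\kappa}\min_{\kappa<q<1}\frac{q\ln\frac1{1-q}}{4(q-\kappa)} .$$

TABLE I: Largest ratio of SCPF delay to SS delay for equal loads (rounded)

| $\kappa$ | 0.5 | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| near-optimal $q$ | 0.74 | 0.89 | 0.94 | 0.978 | 0.991 | 0.9987 |
| $R^\circ(\kappa)$ | 1.04 | 1.11 | 1.18 | 1.33 | 1.50 | 1.93 |

As $\kappa\uparrow1$, we have $R^\circ(\kappa)\sim\frac14\ln\frac1{1-\kappa}$. The lower bound follows from $q(1-\kappa)\ge q-\kappa$, and the upper bound from taking $1-q=(1-\kappa)/\ln\frac1{1-\kappa}$. The loss is unbounded, but it is still below a factor of two at 99% utilization.

## VII. CONCLUSIONS

SCPF reserves nothing at any station, yet it gives an elastic slice an explicit delay guarantee against arbitrary co-tenants. For shares up to $1/2$ the guarantee is exact in the large-network limit. It is close to static slicing for balanced, moderate loads, and a slice that knows its own traffic can close the gap by reweighting its users.

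We have not determined the exact worst case for a fixed small network or for $s>1/2$, and we do not treat handoffs. The extremal co-tenant is strategic, and we do not claim that ordinary traffic causes the same loss.

## VIII. APPENDIX

Throughout, $\beta=\sqrt{1-q}$, $k=\frac q2U_q$, and $F$ is the distribution function of $X$. Let $h$ be the density defined by $h(z)\,dz=\mathbb E[q^\tau;W_\tau\in dz]$. We omit the subscript $q$ when it is fixed.

### A. Random Walk Identities

We use three classical facts about walks with symmetric continuous steps [17, Chs. XII, XVIII]. They are the duality lemma, the Wiener–Hopf factorization and Sparre Andersen's formula. For $q\in(0,1]$,
$$U(x)=1+\int_0^xU(x-z)h(z)\,dz, \tag{6}$$
$$1-q\,\mathbb E\cos\theta X=\Big|1-\int e^{i\theta z}h(z)\,dz\Big|^2,\qquad \mathbb Eq^\tau=1-\beta. \tag{7}$$
In particular $1\le U\le1/\beta$, so $q/2\le\psi\le q/(2\beta)$.

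**Lemma 1.** *We have $h(z)=m^{-1}\mathbb E[k(S-z);S>z]$ and $\mathbb E\psi(A,\xi)=1-\beta$. Without marks, $\psi=h/f$. With any marks,*
$$\frac{1-\beta}{1+\beta}\le\frac1q\int\frac{h^2}f\le C(q)\le\frac q4\,\mathbb EU(X)^2\le\frac14\ln\frac1{1-q}. \tag{8}$$

*Proof.* Conditioning on $W_{\tau-1}=-y$ gives
$$h(z)=\frac q2\int_{[0,\infty)}f(y+z)\,U(dy), \tag{9}$$
which is the first formula. Hence $\mathbb E[k(X)\mid A]=h(A)/f(A)$, and this has mean $\int h=1-\beta$. Since $\psi(A,\xi)=\mathbb E[k(X)\mid A,\xi]$, the first three inequalities in (8) are Jensen's inequality.

For the last one, apply Sparre Andersen's formula to the walk whose steps are conditioned to have length at most $x$. This gives
$$\mathbb E\big[q^\tau;\ \max_{j\le\tau}X_j\le x\big]=1-\sqrt{1-qF(x)}. \tag{10}$$
The left side is at most $\mathbb E[q^\tau;X_\tau\le x]=\frac q2\int_0^xUf$, with equality at $x=\infty$.

Put $r(t)=U(F^{-1}(t))$ and $r_*(t)=(1-qt)^{-1/2}$. We have shown that $H(t)=\int_0^t(r-r_*)$ is nonnegative and that $H(1)=0$. Both $r$ and $r_*$ are bounded and nondecreasing, so
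$$\int_0^1(r^2-r_*^2)\,dt=-\int_0^1H\,d(r+r_*)\le0 .$$
Thus $\mathbb EU(X)^2\le\int_0^1r_*^2=q^{-1}\ln\frac1{1-q}$. □

### B. Proof of Theorem 1

Let $u=\rho D$. With sums over the flows present, define
$$K=\sum_i\psi(a_i,\xi_i),\qquad V_q=\sum_{i\ne j}v(x_i,x_j),\qquad v(x,y)=\frac1{qm}\int_0^{x\wedge y}k(x-z)k(y-z)\,dz .$$
The sum defining $V_q$ is over ordered pairs, and we read $0/0$ as $0$.

**Lemma 2.** *Let $T$ be an $\mathcal F$-stopping time with $\mathbb E\int_0^T(1+u)\,dt<\infty$. Then*
$$\mathbb E\int_0^T\Big[n-\frac uq+\frac{(u-K)^2}{qu}\Big]dt+\frac{\mathbb EV_q(T)}\lambda=\frac1{q\rho}\,\mathbb E\sum_i\int_0^{a_i(T)}\psi(a,\xi_i)^2\,da, \tag{11}$$
*where the last sum is over all flows that arrived by $T$. The right side is at most $C(q)\,\mathbb ET$, with equality if $n(T)=0$ almost surely.*

*Proof.* A departure does not change $V_q$, because $v(0,y)=0$. An arrival of size $S$ adds $2\sum_iv(x_i,S)$. By Lemma 1 and (6),
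$$2\,\mathbb Ev(x,S)=\frac2q\int_0^xk(x-z)h(z)\,dz=\frac2qk(x)-1 .$$
Between events all residual sizes decrease at speed $1/D$, so $V_q$ decreases at rate
$$\frac1{qmD}\sum_{i\ne j}k(x_i)k(x_j)=\frac\lambda{qu}\sum_{i\ne j}k(x_i)k(x_j).$$
The compensation formula for Poisson arrivals now gives
$$\frac{\mathbb EV_q(T)}\lambda=\mathbb E\int_0^T\Big[\frac2q\sum_ik(x_i)-n-\frac1{qu}\sum_{i\ne j}k(x_i)k(x_j)\Big]dt .$$
All terms are integrable. Indeed $k$ is bounded, $n\le u/\rho$, and the total decrease of $V_q$ is at most its total increase.

Condition the integrand on $\mathcal F_t$. By (P), the two sums become $K$ and $K^2-\sum_i\psi(a_i,\xi_i)^2$. Completing the square and using $dt/u=da_i/\rho$ gives (11).

Finally, replace $a_i(T)$ by $S_i\ge a_i(T)$ on the right of (11). By the compensation formula the result is $(q\rho)^{-1}\lambda\,\mathbb ET\cdot m\,\mathbb E\psi(A,\xi)^2=C(q)\,\mathbb ET$. □

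Inequality (3) is trivial if its right side is infinite. Otherwise it follows from Lemma 2 by dropping two nonnegative terms. The bound on $C$ is in (8).

Now suppose that $\rho\le q/2$ and take $D=K/\rho$, so that $u=K$. Then $D\ge n$ because $\psi\ge q/2$. We call this system the *reference queue with parameter $q$*.

In this queue the quantity $\rho^{-1}\sum_i\int_{a_i}^{S_i}\psi(a,\xi_i)\,da$ decreases at rate one whenever $n>0$. Arrivals add to it at mean rate $\mathbb E\psi(A,\xi)=1-\beta<1$. The busy cycles are therefore those of a stable M/G/1 queue, and have finite mean.

Fix $q'\in(q,1)$ and a deterministic $T$. Apply Lemma 2 to this same queue twice, with parameters $q$ and $q'$. In the first application the square vanishes and the right side is nonnegative. Since $V_{q'}\ge V_q$, subtraction gives
$$\Big(\frac1q-\frac1{q'}\Big)\mathbb E\int_0^Tu\,dt\le TC(q').$$
By the renewal reward theorem, the integral of $u$ over a cycle has finite mean. We may therefore apply Lemma 2 at the end of the first cycle. The stationary means are finite and satisfy
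$$\bar n=\frac{\bar u}q+C(q),\qquad \bar n\le\frac{\bar u}{q'}+C(q')\quad\text{for all }q'\in(0,1). \tag{12}$$
This proves the equality case. □

### C. Proof of Theorem 2

Let $\Phi(\gamma)=\sum_bC_b(\kappa_b/\gamma)$.

*Upper bound.* Apply (3) at each station with $q_b=\kappa_b/\gamma$, so that $\rho_b/q_b=\gamma s$. Summing over the $L$-fold network and using (1),
$$\mathbb E\int_0^Tn\,dt\le\gamma\,\mathbb E\int_0^Tn\,dt+TL\,\Phi(\gamma).$$
The expectation is finite because $n$ is at most the number of arrivals. Hence $N\le L\Phi(\gamma)/(1-\gamma)$.

*The minimum in (4) is attained.* The function $\psi_q$ is a power series in $q$ with coefficients in $[0,\frac12]$, so $C$ is smooth on $(0,1)$. Also
$$(qC)'=2\,\mathbb E[\psi\,\partial_q\psi]\ge q\,\partial_q(1-\beta)=\frac q{2\beta}.$$
As $q\uparrow1$, therefore, either $C\to\infty$, or $C$ stays bounded and $C'\to\infty$. Hence as $\gamma\downarrow\kappa_{\max}$, the function $\Phi(\gamma)/(1-\gamma)$ either tends to infinity or has derivative tending to $-\infty$. It also tends to infinity as $\gamma\uparrow1$. It thus has a largest minimizer $\gamma^*\in(\kappa_{\max},1)$, and the first-order condition reads $-\Phi'(\gamma^*)=\Psi$.

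For the lower bound, let $s\le1/2$. We first find reference queues that satisfy the budget in (1) on average, and then enforce the budget at all times.

*Step 1: a surplus on average.* For $\gamma\in(\kappa_{\max},1)$, attach to station $b$ the reference queue with parameter $q_b=\kappa_b/\gamma$. This is allowed because $\rho_b=s\gamma q_b\le q_b/2$. Denote its variables by $\hat n_b$ and $\hat D_b$. With stationary expectations, let
$$\nu(\gamma)=\sum_b\mathbb E\hat n_b,\qquad p(\gamma)=s\sum_b\mathbb E\hat D_b .$$
By (12), $\nu=\gamma p+\Phi(\gamma)$, and $\nu\le\gamma'p+\Phi(\gamma')$ for all $\gamma'>\kappa_{\max}$. So $\Phi$ has a supporting line of slope $-p(\gamma)$ at each $\gamma$. It follows that $p=-\Phi'$ is continuous and nonincreasing.

For $\gamma\in(\gamma^*,1)$ we have $p(\gamma)\le\Psi<\Phi(\gamma)/(1-\gamma)$, and so
$$\nu-p=\Phi(\gamma)-(1-\gamma)p>0 .$$
Also $\nu(\gamma)\to\Psi$ as $\gamma\downarrow\gamma^*$.

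Fix such a $\gamma$. Let $\hat n_b^\epsilon$ count the reference flows with residual size above $\epsilon$, and let $\nu^\epsilon=\sum_b\mathbb E\hat n_b^\epsilon$. Then $\nu^\epsilon\uparrow\nu$ as $\epsilon\downarrow0$. Fix $\epsilon>0$ with $\nu^\epsilon>p$.

*Step 2: the policy.* Feed each station's reference queue with the same flows as the real station, from time $0$. Divide time into epochs of length $T$, and measure $t$ from the start of the current epoch. At the start of each epoch, each copy $\ell$ of $\mathcal B$ draws an independent exponential time $\eta_\ell$ of rate $\delta$.

A station of copy $\ell$ is *engaged* at time $t$ if its reference queue was empty at some time in $[\eta_\ell,t]$. The co-tenant monitors the condition
$$\sum_{b\text{ engaged}}(n_b-s\hat D_b)+(1-s)\sum_{b\text{ not engaged}}n_b\ \ge0. \tag{13}$$
While (13) has held throughout the epoch and $n>0$, it keeps $J=\lceil nT/(s\epsilon)\rceil$ users active, each of weight $(1-s)/J$. At each engaged station it places as many as possible subject to $D_b\le\hat D_b$. It places the rest outside the slice's stations. Condition (13) guarantees that $J$ users suffice. At all other times it sets $g=0$.

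By induction over events, $n_b\le\hat n_b$ and $n_b\le D_b\le\hat D_b$ at all times, so each flow leaves the real station no later than it leaves the reference queue. Its size is revealed by its real departure. The reference queues can therefore be computed from $\mathcal F_t$, and the policy is non-anticipating.

When a station becomes engaged, both of its queues are empty. From then on, while (13) holds, the real speed exceeds the reference speed by at most $n/(sJ)\le\epsilon/T$. No flow gets more than $\epsilon$ ahead within the epoch, so $n_b\ge\hat n_b^\epsilon$.

At every station we also have $n_b\ge Z_b$, where $Z_b$ counts the flows whose time since arrival is less than their size. This is because speeds are at most one. Up to its first failure, the left side of (13) is thus at least $\sum_\ell Y_\ell(t)$, where
$$Y_\ell(t)=\sum_{b\in\text{copy }\ell}\Big[\mathbf 1_{\{b\text{ engaged}\}}\big(\hat n_b^\epsilon-s\hat D_b\big)+\mathbf 1_{\{\eta_\ell>t\}}(1-s)Z_b\Big].$$
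On the event $\mathcal G=\{\inf_{t\le T}\sum_\ell Y_\ell(t)>0\}$, condition (13) never fails during the epoch. Consequently
$$n(t)\ge\mathbf 1_{\mathcal G}\sum_\ell M_\ell(t),\qquad M_\ell(t)=\sum_{b\in\text{copy }\ell}\mathbf 1_{\{b\text{ engaged}\}}\hat n_b^\epsilon. \tag{14}$$
The pairs $(Y_\ell,M_\ell)$ do not involve the real queues, and they are i.i.d. across copies.

*Step 3: the budget rarely fails.* Include sizes, marks, attained services and times since arrival in the state of a reference queue, so that the state also determines $Z_b$. This process is regenerative. Its cycle length has a finite mean and a density, so it converges to stationarity in total variation [18, Ch. VI]. For fixed $L$, the lower limit over epochs of the mean of the right side of (14) is then at least its stationary value. We may therefore compute with stationary reference queues.

Let
$$\sigma(a)=\sum_{b\in\mathcal B}\mathbb E\big[(\hat n_b^\epsilon-s\hat D_b)(0);\ \text{reference queue }b\text{ was empty at some time in }[-a,0]\big].$$
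Then $\sigma\ge-p$, and $\sigma(a)\to\nu^\epsilon-p>0$ by dominated convergence. Choose $a_0$ such that $\sigma\ge0$ on $[a_0,\infty)$. Since $\mathbb EZ_b=\rho_b$,
$$\begin{aligned}\mathbb EY_1(t)&=e^{-\delta t}(1-s)\sum_b\rho_b+\int_0^t\delta e^{-\delta r}\sigma(t-r)\,dr\\ &\ge e^{-\delta t}\Big[(1-s)\sum_b\rho_b-p\,(e^{\delta a_0}-1)\Big].\end{aligned}$$
Fix $\delta$, independently of $T$, so that the bracket is positive. Then $\inf_{t\le T}\mathbb EY_1(t)>0$.

The paths of $Y_1$ are right-continuous with left limits. Their supremum norm on $[0,T]$ is integrable, being at most a constant times the number of flows initially present or arriving by $T$. Averages of i.i.d. processes with these two properties converge uniformly to their mean, almost surely [19]. Hence $\mathbb P(\mathcal G)\to1$ as $L\to\infty$.

By (14) and the law of large numbers in $L^1$,
$$\liminf_{L\to\infty}\frac{N_L^*}L\ge\frac1T\int_0^T\mathbb EM_1(t)\,dt .$$
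By dominated convergence, $\mathbb EM_1(t)\to\nu^\epsilon$ as $t\to\infty$. Let $T\to\infty$, then $\epsilon\downarrow0$, and then $\gamma\downarrow\gamma^*$. The right side tends to $\Psi$. □

### D. Proof of Theorem 3

By (8), $\Psi\le\Psi^\circ$. For the converse, take no marks and $\mathbb P(S>x)=(1+x)^{-\alpha}$. Scale invariance lets us ignore the mean. Realize the step lengths as
$$X_j=(1-\zeta_j)^{-1/(\alpha-1)}-1,$$
where the $\zeta_j=F(X_j)$ are i.i.d. uniform variables. Keep these variables and the signs fixed as $\alpha\downarrow1$.

Among any fixed number of initial steps, the one with the largest $\zeta_j$ eventually dominates the sum of the others. Thus, almost surely, $\tau$ is eventually the first index at which $\zeta_j$ sets a record and the sign is positive. This index is finite, and $F(W_\tau)-\max_{j\le\tau}\zeta_j\to0$.

By (10), the measure $\mathbb E[q^\tau;F(W_\tau)\in\cdot\,]$ therefore converges weakly to the measure with density $q/(2\sqrt{1-qt})$ on $(0,1)$. Its own density is $\psi\circ F^{-1}$. Weak lower semicontinuity of the $L^2$ norm gives
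$$\liminf_{\alpha\downarrow1}C(q)\ge\frac1q\int_0^1\frac{q^2\,dt}{4(1-qt)}=\frac14\ln\frac1{1-q}.$$
Hence $\Phi$ converges pointwise on $(\kappa_{\max},\infty)$ to $\Phi^\circ(\gamma)=\frac14\sum_b\ln\frac\gamma{\gamma-\kappa_b}$.

Take any sequence $\alpha\downarrow1$ along which the minimizers in (4) converge, say to $\gamma_0\in[\kappa_{\max},1]$. Since $\Phi$ is decreasing, $\liminf\Psi\ge\Phi^\circ(\gamma')/(1-\gamma_0)$ for every $\gamma'>\gamma_0$. Letting $\gamma'\downarrow\gamma_0$ gives $\liminf\Psi\ge\Psi^\circ$. □

### E. Proof of Theorem 4

*(i)* For $\kappa,q\in(0,1)$, direct expansion gives
$$\frac{1-\beta}{1+\beta}-\frac\kappa{1-\kappa}\Big(1-\frac\kappa q\Big)=\frac{(1-\kappa-\beta)^2}{q(1-\kappa)} .$$
Together with (8), this shows that $C_b(\kappa_b/\gamma)\ge(1-\gamma)\kappa_b/(1-\kappa_b)$. Hence $\Psi\ge N^{SS}$.

Without marks, equality holds exactly when there is a $\gamma$ such that, for every $b$, we have $\gamma=1/(2-\kappa_b)$ and $h=(1-\beta)f$ a.e. at $q=\kappa_b/\gamma$. The first condition forces equal loads. The second holds for exponential sizes, by lack of memory.

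Conversely, since $1-\beta>q/2$, the second condition and (9) give $f(z)=\int_{(0,\infty)}f(z+y)\,\mu(dy)$ a.e., where $\mu$ is a nonzero absolutely continuous positive measure. By the Lau–Rao theorem [20], a nonnegative locally integrable solution of such an equation with non-lattice $\mu$ is a.e. a multiple of an exponential function. So $S$ is exponential.

*(ii)* With $q=\kappa/\gamma$,
$$R(\kappa)=\min_{\kappa<q<1}\frac{q(1-\kappa)}{\kappa(q-\kappa)}\,C(q).$$
Using $q(1-\kappa)\ge q-\kappa$ in one direction and $q\uparrow1$ in the other,
$$C(\kappa)/\kappa\le R(\kappa)\le C(1-)/\kappa. \tag{15}$$
This proves the limit.

If $\mathbb ES^3<\infty$, then $\mathbb EX^2<\infty$. By (6), $U_1$ is a renewal function, so it grows at most linearly. Then (8) gives $C(1-)\le\frac14\mathbb EU_1(X)^2<\infty$.

Conversely, suppose that $C(1-)<\infty$. Take $q=1$ and put $\chi=h/f$. Then $\mathbb E\chi(X)=1$, and $\mathbb E\chi(X)^2<\infty$ by (8) and monotone convergence. Choose $r$ with $\mathbb E[\chi(X)^2;X>r]\le1/8$.

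Let $\varphi(\theta)=\mathbb E(1-\cos\theta X)$, so that $\mathbb E|1-e^{i\theta X}|^2=2\varphi(\theta)$. Use (7), split at $X=r$, and apply the Cauchy–Schwarz inequality to the upper part. For $\theta>0$,
$$\sqrt{\varphi(\theta)}=\big|\mathbb E[\chi(X)(1-e^{i\theta X})]\big|\le\theta r+\tfrac12\sqrt{\varphi(\theta)} .$$
So $\varphi(\theta)\le4r^2\theta^2$. Fatou's lemma gives $\mathbb EX^2\le8r^2$, and hence $\mathbb ES^3<\infty$.

*(iii)* The upper bound is $R\le R^\circ$, with the asymptotics of Section VI. For the lower bound, put $\omega=\alpha-1\in(0,2)$ and $\chi=h/f$, with $q$ close to $1$. The constants $c_j>0$ below depend only on the size distribution.

Integrating over $X\in[1/\theta,2/\theta]$ shows that $\varphi(\theta)\ge c_1\theta^\omega$ on $(0,1]$. By (7),
$$\sqrt{q\varphi(\theta)}\le\beta+\mathbb E[\chi(X)\min(2,\theta X)].$$
Hence $\mathbb E[\chi(X)\min(2,\theta X)]\ge c_2\theta^{\omega/2}$ for $\theta\in[\theta_0,1]$, where $\theta_0=c_3\beta^{2/\omega}$. Multiplying by $\theta^{-1-\omega/2}$ and integrating gives $\mathbb E[\chi(X)\phi(X)]\ge c_2\ln(1/\theta_0)$, where
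$$\phi(x)=\int_{\theta_0}^1\min(2,\theta x)\,\theta^{-1-\omega/2}\,d\theta\le c_4\min(x,1/\theta_0)^{\omega/2}.$$
Since $\mathbb P(X>x)=O(x^{-\omega})$, we have $\mathbb E\phi(X)^2\le c_5\ln(1/\theta_0)$. The Cauchy–Schwarz inequality gives $\mathbb E\chi(X)^2\ge c_6\ln(1/\theta_0)$. By (8), $C(q)\ge c_7\ln\frac1{1-q}$, and (15) completes the proof. □

### F. Proof of Theorem 5

Fix a station and let $\Delta=Q-Q'$. This variable is symmetric, and $\mathbb P(\Delta=0)=(1-\kappa)^2$, so $I\ge1$. Its law is a mixture of the law of $-Q'$, with weight $1-\kappa$, and the law of $X+\Delta$ with $X$ independent, with weight $\kappa$.

The mixture gives $\mathbb P(\Delta>0)=\kappa\,\mathbb P(X+\Delta>0)$. By symmetry this reads $1-(1-\kappa)^2=\kappa\,(1+\mathbb P(|\Delta|<X))$, so
$$\mathbb EI(X)=\frac1{1-\kappa}. \tag{16}$$
The mixture also shows that $|\Delta|$ has density $\kappa\,\mathbb E[f(z-|\Delta|)+f(z+|\Delta|)]$ at $z>0$, where $f$ vanishes on the negative axis. Integrating over $(0,x]$ gives
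$$I(x)-1=\frac\kappa m\,\mathbb E\int_0^{x\wedge S}\big[I(x-z)+I(S-z)\big]dz. \tag{17}$$

Now let $V=\sum_{i\ne j}v(x_i,x_j)$ over the flows at this station, with
$$v(x,y)=\frac1{2s}\int_0^{x\wedge y}\big[I(x-z)+I(y-z)\big]dz .$$
Write $\Sigma=\sum_iI(x_i)$ and $y_b=w_b/(w_b+g_b)$. By (17), arrivals increase $V$ at mean rate $\Sigma-n_b$. Each flow is served at speed $y_b/n_b$, so service decreases $V$ at rate
$$\frac{y_b}{s\,n_b}(n_b-1)\,\Sigma=\frac{y_b}s\,\Sigma-\frac1s\sum_iI(x_i)\frac{da_i}{dt}.$$
By (16), the integral over $[0,T]$ of the subtracted term has mean at most $(\lambda T/s)\,m\,\mathbb EI(X)=T\kappa/(1-\kappa)$. By (P), $\mathbb E[\Sigma\mid\mathcal F_t]=\Omega_b$. Since $V(T)\ge0$,
$$\mathbb E\int_0^T\Big[n_b+\Big(\frac{y_b}s-1\Big)\Omega_b\Big]dt\le\frac{T\kappa_b}{1-\kappa_b},$$
where the integrand is zero when $n_b=0$.

Sum over $b$ and put $\Omega=\sum_b\Omega_b$. The integrand becomes $n+\Omega(\Gamma-1)$. When $n>0$, the Cauchy–Schwarz inequality gives
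$$\Gamma\ge\frac{\big(\sum_b\tilde w_b\big)^2}{\sum_b(w_b+g_b)}\ge1 .$$
Since $\Omega\ge n$, the integrand is at least $n\Gamma$. □

## REFERENCES

[1] J. Zheng, P. Caballero, G. de Veciana, S. J. Baek and A. Banchs, "Statistical multiplexing and traffic shaping games for network slicing," arXiv:1705.00582, 2017.

[2] P. Caballero, A. Banchs, G. de Veciana and X. Costa-Pérez, "Network slicing games: Enabling customization in multi-tenant networks," arXiv:1612.08446, 2016.

[3] J. Zheng and G. de Veciana, "Elastic multi-resource network slicing: Can protection lead to improved performance?" arXiv:1901.07497, 2019.

[4] J. Zheng, G. de Veciana and A. Banchs, "Constrained network slicing games: Achieving service guarantees and network efficiency," arXiv:2001.01402, 2020.

[5] P. Nikolaidis, A. Zoulkarni and J. Baras, "Resource efficiency vs performance isolation tradeoff in network slicing," arXiv:2303.14634, 2023.

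[6] G. de Veciana, T.-J. Lee and T. Konstantopoulos, "Stability and performance analysis of networks supporting elastic services," *IEEE/ACM Trans. Netw.*, vol. 9, 2001.

[7] T. Bonald and L. Massoulié, "Impact of fairness on Internet performance," *Proc. ACM SIGMETRICS*, 2001.

[8] F. Paganini, A. Tang, A. Ferragut and L. Andrew, "Network stability under alpha fair bandwidth allocation with general file size distribution," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[9] W. Wang, S. T. Maguluri, R. Srikant and L. Ying, "Heavy-traffic insensitive bounds for weighted proportionally fair bandwidth sharing policies," arXiv:1808.02120, 2018.

[10] R. Núñez-Queija, "Sojourn times in non-homogeneous QBD processes with processor sharing," *Stochastic Models*, vol. 17, 2001.

[11] A. Brandt and M. Brandt, "Insensitive bounds for the moments of the sojourn times in M/GI systems under state-dependent processor sharing," *Adv. Appl. Probab.*, vol. 42, 2010.

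[12] S. Grishechkin, "On a relationship between processor-sharing queues and Crump–Mode–Jagers branching processes," *Adv. Appl. Probab.*, vol. 24, 1992.

[13] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[14] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," *Proc. NeurIPS*, 2023.

[15] E. Hyytiä, J. Virtamo, S. Aalto and A. Penttinen, "M/M/1-PS queue and size-aware task assignment," *Perform. Eval.*, vol. 68, 2011.

[16] M. Feldman, K. Lai and L. Zhang, "A price-anticipating resource allocation mechanism for distributed shared clusters," *Proc. ACM EC*, 2005.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[18] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, 2003.

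[19] R. Ranga Rao, "The law of large numbers for D[0,1]-valued random variables," *Theory Probab. Appl.*, vol. 8, 1963.

[20] K.-S. Lau and C. R. Rao, "Integrated Cauchy functional equation and characterizations of the exponential law," *Sankhyā A*, vol. 44, 1982.
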